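# Generic ARMA models of high order: identification and subset selection via a Nash inequality

Claude

*Autonomous unpublished manuscript*

Near cancellation between the autoregressive and moving-average polynomials is a basic obstacle to identifying an ARMA model of high order. We show that it can be controlled for generic coefficients, whatever the lags. Take any stable, invertible model of orders at most $P$ whose polynomials are bounded above and below on the unit circle, and let only the two leading coefficients vary over intervals. Outside a small proportion of their values, the covariance matrix of the lagged observations and innovations satisfies a Nash-type inequality. Its constant is polylogarithmic in $P$ and its exponent is best possible.

For such models with independent sub-Gaussian innovations, convex programming finds both orders and consistently estimates all coefficients once the sample size exceeds $P$ by a polylogarithmic factor. No sparsity is needed. If the polynomials and their reciprocals have bounded absolute coefficient sums, then $2P$ plus polylogarithmically many observations suffice, whereas $2P$ do not. In that case, under sparsity and minimum-signal conditions, the procedure also selects the correct subset model.

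AMS 2000 subject classifications: Primary 62M10; secondary 62J07.

Keywords and phrases: Blaschke products, Order determination, Oracle properties, Seasonal models, Smoothed analysis, Sylvester matrix.

## 1. INTRODUCTION

Let $y_1,\ldots,y_T$ be observed from a stable and invertible autoregressive moving-average (ARMA) model

$$\alpha(B)y_t=\beta(B)\epsilon_t, \tag{1}$$

where $B$ is the backshift operator, $\alpha$ and $\beta$ are real polynomials with $\alpha(0)=\beta(0)=1$, and the innovations have variance $\sigma^2$. The degrees $p$ and $q$ are unknown, apart from a bound $P$. We wish to find the orders, the coefficients and, in a subset model, the lags at which the coefficients are nonzero.

The difficulty of this task is governed by the covariance matrix $\mathbf C$ of $(y_{t-1},\ldots,y_{t-p},\epsilon_{t-1},\ldots,\epsilon_{t-q})$. Identify a vector $\mathbf x$ with the coefficients of $(u,-v)$, where $u(z)=\sum_1^pu_jz^j$ and $v(z)=\sum_1^qv_jz^j$. Then

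$$\mathbf x^\top\mathbf C\mathbf x=\sigma^2\|(u\beta-v\alpha)/\alpha\|_2^2 . \tag{2}$$

Thus $\mathbf C$ is nonsingular exactly when $\alpha$ and $\beta$ are coprime. But coprimeness gives no quantitative bound, and the zeros of two polynomials of high degree can be very close.

[10] determined the orders by regression on the residuals of a long autoregression. [7] applied the adaptive Lasso to that regression, to avoid an exhaustive search over subsets when the orders are high. Their analysis concerns a fixed model and uses nonsingularity of the limiting Gram matrix (their Lemma 3.4). This fails when both working orders exceed the true ones, since $(u,v)=(z\alpha,z\beta)$ then makes (2) vanish. [6] proved oracle properties for a Lasso-based ARMA estimator, also for a fixed model.

Growing dimensions are well understood for pure autoregressions, where the spectral density bounds the eigenvalues of $\mathbf C$ from below [2, 11, 12]. For mixed models, [21] allow a singular design and estimate a representation defined by a penalty, with parameter bounds that involve the smallest nonzero eigenvalue. Related guarantees in system identification depend on Hankel singular values or on observability and controllability condition numbers [1, 19]. To our knowledge, such conditioning has not been derived for ARMA models with arbitrary lags and growing orders.

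We derive it here. In the manner of smoothed analysis [17], the lags and all other coefficients are arbitrary, while the two leading coefficients range over intervals. Suppose that $|\alpha|$ and $|\beta|$ are bounded above and below on the unit circle. We prove that, for all but a small proportion of the leading coefficients,

$$\mathbf x^\top\mathbf C\mathbf x\ \ge\ \frac{1}{\operatorname{polylog}P}\,\frac{\|\mathbf x\|_2^6}{\|\mathbf x\|_1^4}\qquad\text{for every }\mathbf x\neq\mathbf 0. \tag{3}$$

This has the form of Nash's inequality [13] on the integers, $\|u\|_2^3\le C\|u\|_1^2\|(1-z)u\|_2$, with $u\beta-v\alpha$ in place of the difference $(1-z)u$. Nearly null directions may exist, but they must be spread over many lags.

For these generic models, with i.i.d. sub-Gaussian innovations, we obtain a polynomial-time procedure with the following guarantees.

- It finds $(p,q)$ and estimates the coefficients consistently when $T\ge P\operatorname{polylog}T$.
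- If $\alpha^{\pm1}$ and $\beta^{\pm1}$ have bounded absolute coefficient sums, then $T\ge 2P+\operatorname{polylog}T$ suffices. No procedure succeeds in general when $T\le2P$.
- If, in addition, there are $s$ nonzero coefficients of modulus at least $\tau$, then it selects them exactly when $T\ge2P+s^5\tau^{-2}\operatorname{polylog}T$.

Theorem 3.9 adds efficient estimation for sparse Gaussian models. Multiplicative seasonal models are covered by varying the leading coefficient of each factor.

The ingredients of the procedure are familiar: extended Yule–Walker equations [8], their use for order determination [18], Dantzig-type programs [4, 9], and Kolmogorov's spectral factorization [3]. The new content is inequality (3) and its consequences. Its proof borrows the separation of zeros used in interpolation theory [5, 15], averaging over a scalar perturbation as in Wegner's estimate [20], Smale's use of Koebe's theorem [16], and Yomdin's treatment of near-critical values by Taylor approximation [22].

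## 2. CONVEX PROCEDURE FOR ARMA ORDER AND SUBSET SELECTION

For a Laurent series $x(z)=\sum x_jz^j$, let $\|x\|_1$, $\|x\|_2$ and $\|x\|_\infty$ be the norms of its coefficient sequence, and let $\|x\|_{\mathbb T}=\sup_{|z|=1}|x(z)|$. Then
$$\|x\|_\infty\le\|x\|_2\le\|x\|_{\mathbb T}\le\|x\|_1.$$
Write $\bar x(z)=x(1/z)$, and write $[x]_J$ for the part of $x$ with exponents in $J$. With $\psi=\beta/\alpha$, the autocovariance generating function is $\gamma=\sigma^2\psi\bar\psi$.

Let $T>2P$ and $\delta_0=\log T/\sqrt{T-2P}$. We treat two cases together.

| Case | $\lVert\cdot\rVert_*$ | $\lVert\cdot\rVert_\circ$ | $\delta$ |
|---|---|---|---|
| bounded | $\lVert\cdot\rVert_{\mathbb T}$ | $\lVert\cdot\rVert_2$ | $\sqrt{4P+1}\,\delta_0$ |
| summable | $\lVert\cdot\rVert_1$ | $\lVert\cdot\rVert_\infty$ | $\delta_0$ |

In both, $\|\cdot\|_*$ is submultiplicative, $\|xy\|_\circ\le\|x\|_*\|y\|_\circ$, and truncation does not increase $\|\cdot\|_\circ$. The procedure uses $P$ and the norm bound $K$ of Assumption A2 below.

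I. Compute $\hat\gamma_{\pm h}=(T-h)^{-1}\sum_{t=1}^{T-h}y_ty_{t+h}$ for $0\le h\le2P$, and put $\hat\gamma(z)=\sum_{|h|\le2P}\hat\gamma_hz^h$.

II. Determine the orders and the AR polynomial.

  (i) For $0\le p',q'\le P$, let $\mathcal F(p',q')$ be the set of real polynomials $a$ such that
  $$a(0)=1,\quad \deg a\le p',\quad \|a\|_*\le K,\quad \big\|[a\hat\gamma]_{(q',2P]}\big\|_\circ\le K^6\delta .$$

  (ii) Let $(\hat p,\hat q)$ minimize $p'+q'$ among the pairs for which this set is nonempty.

  (iii) Let $\hat\alpha$ minimize $\|a\|_1$ over $\mathcal F(\hat p,\hat q)$.

III. Estimate the MA polynomial. Form $\hat\chi=[\hat\alpha\bar{\hat\alpha}\hat\gamma]_{[-\hat q,\hat q]}$. In the summable case, soft-threshold its coefficients at $K^7\delta$. Clip its values on the unit circle to $[K^{-3},K^3]$, and let $\kappa_h$ be the Fourier coefficients of the logarithm of the result. Put
$$\hat\sigma^2=e^{\kappa_0},\qquad \hat\beta=\Big[\exp\sum_{h\ge1}\kappa_hz^h\Big]_{\le\hat q}.$$

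IV. (Subset models) Retain the coefficients of $\hat\alpha$ and $\hat\beta$ whose modulus exceeds a threshold $\lambda$. Optionally, update these and $\hat\sigma^2$ by one Newton step on the exact Gaussian log-likelihood of the selected model.

Step II consists of $O(P^2)$ convex programs with $O(P)$ variables. They are linear in the summable case. In the bounded case they become second-order cone programs if $|a|\le K$ is imposed at $8P$ equally spaced points only. Bernstein's inequality then gives $\|a\|_{\mathbb T}\le2K$, which changes only constants below. Step III requires quadrature of a Lipschitz function. The whole computation therefore takes polynomial time.

## 3. THEORETICAL PROPERTIES OF THE PROCEDURE

### 3.1 Assumptions and preliminary results

A1. We have $p,q\le P$ and
$$\alpha=\phi_1\cdots\phi_{k_1},\qquad \beta=\phi_{k_1+1}\cdots\phi_k,$$
where $k\ge1$ and an empty product is 1. Each $\phi_l$ is a real polynomial of degree $p_l\ge1$ with $\phi_l(0)=1$. Its leading coefficient $\xi_l$ ranges over an interval $I_l$ of length at least $\rho\in(0,1]$. Its other coefficients are arbitrary and fixed.

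A2. For some $K\ge3$ and every $\boldsymbol\xi\in I=I_1\times\cdots\times I_k$, no $\phi_l$ vanishes in $|z|\le1$, and
$$\prod_l\|\phi_l\|_*\le K,\qquad \prod_l\|1/\phi_l\|_*\le K.$$

A3. The $\epsilon_t$ are i.i.d. with mean zero, $\sigma^2\ge1/K$ and $E\exp(\epsilon_t^2/K)\le2$.

An unstructured model has $k\le2$. The procedure is not told the factorization. Each norm in A2 is at least 1, so every subproduct obeys the same bound. The summable version of A2 implies the bounded version, and A3 implies $\sigma^2\le K$. If the bounds in A2 hold at one value of $\boldsymbol\xi$, a Neumann series shows that they hold with $2K$ when each $\xi_l$ moves by at most $1/(2kK)$. Nothing is assumed about common factors or the positions of the lags.

Fix $\eta\in(0,1)$, the proportion of $I$ to be excluded, and put
$$\Lambda=\log(eKP),\qquad M=\frac{K\Lambda}{\rho\eta}.$$
The letter $C$ denotes positive constants depending only on $k$. We write $X\lesssim Y$ for $X\le M^CY$.

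Define the reversed polynomials
$$f_l(z)=z^{p_l}\phi_l(1/z),\qquad f(z)=z^p\alpha(1/z),\qquad g(z)=z^q\beta(1/z).$$
Each $f_l$ is monic with constant term $\xi_l$, and its zeros lie in the open unit disc. In particular $|\xi_l|<1$. We have $|f_l|\ge1/K$ on the circle and, by Bernstein's inequality, $|f_l'|\le KP$ in the disc. Hence the zeros lie in
$$\Omega=\{z:|z|\le1-1/(K^2P)\}.$$
The quotient $f_l/\phi_l$ is the Blaschke product with these zeros. We write $\nu(z)=1-|z|^2$ and count zeros with multiplicity.

**Lemma 3.1.** *The set $\Omega$ is covered by finitely many discs $D_j$, with centers $c_j$ and radii $r_j=(1-|c_j|)/4$, such that every $h$ analytic on the closed unit disc satisfies*
$$\sum_jr_j\sup_{D_j}|h|^2\le C\Lambda\|h\|_2^2 . \tag{4}$$
*Moreover, for $z,z'\in D_j$,*
$$3r_j\le\nu(z)\le10r_j,\qquad \Big|\frac{z-z'}{1-\overline{z}z'}\Big|\le\frac23 . \tag{5}$$

*Proof.* Choose a maximal set of centers in $\Omega$ for which the discs of radii $r_j/4$ are disjoint. By maximality the $D_j$ cover $\Omega$. On the doubled disc $2D_j$ we have $2r_j\le1-|z|\le6r_j$, so a comparison of areas shows that the doubled discs have bounded overlap. Subharmonicity gives $\sup_{D_j}|h|^2\le(\pi r_j^2)^{-1}\iint_{2D_j}|h|^2dA$. The left side of (4) is therefore at most
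$$C\iint_{|z|\le1-1/(2K^2P)}\frac{|h(z)|^2}{1-|z|}\,dA\le C\Lambda\|h\|_2^2 .$$
For (5), use $3r_j\le1-|z|\le5r_j$ and $|1-\overline zz'|\ge1-|z|$. □

In the next two lemmas, expectations refer to $\boldsymbol\xi$ uniformly distributed on $I$. The first shows that poorly separated zeros have small total weight.

**Lemma 3.2.** *Under A1–A2, for each $l$ and $0<x\le1$,*
$$E\sum_{f_l(z)=0}\nu(z)\,1\{\nu(z)|f_l'(z)|\le x\}\le\frac{C\Lambda}{\rho}\,x\log^2\frac{eK}{x}.$$

*Proof.* Fix $j$ and put $h(\zeta)=f_l(c_j+r_j\zeta)-\xi_l$. This function does not depend on $\xi_l$ and is bounded by $2K$ on $|\zeta|\le4$. It therefore has a Taylor polynomial $Q$, of degree at most $m$ with $1\le m\le C\log(eK/x)$, such that $|h-Q|\le x$ and $|h'-Q'|\le x$ on $|\zeta|\le1$.

Suppose that $z=c_j+r_j\zeta_0\in D_j$ is a zero of $f_l$ with $\nu(z)|f_l'(z)|\le x$. By (5),
$$|Q'(\zeta_0)|\le2x,\qquad |Q(\zeta_0)+\xi_l|\le x.$$
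We claim that $Q(\zeta_0)$ is within $9x$ of $Q(0)$ or of a critical value of $Q$. This is clear if $Q$ is constant. Otherwise, suppose that the disc of radius $9x$ about $Q(\zeta_0)$ contains no critical value. Then $Q$ has a univalent inverse branch on that disc, sending the center to $\zeta_0$. By Koebe's one-quarter theorem, its image contains the disc about $\zeta_0$ of radius $9x/(4|Q'(\zeta_0)|)>1$. The image thus contains 0, which proves the claim.

Consequently such a zero can exist only for $\xi_l$ in a set $E_j\subset I_l$ of Lebesgue measure at most $20mx$.

Let $N_j$ be the number of zeros of $f_l$ in $D_j$. Evaluating the Blaschke product $f_l/\phi_l$ at $c_j$ and using (5) gives $|h(0)+\xi_l|\le K(2/3)^{N_j}$. Hence
$$N_j\le3\log\frac Kx+3\log^+\frac{x}{|h(0)+\xi_l|},$$
and
$$\int_{E_j}N_j\,d\xi_l\le60mx\log\frac Kx+6x.$$
Multiply by $10r_j/\rho$ and sum over $j$, using (4) with the constant function 1. □

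Put $\mu=1-1/\Lambda\in(1/2,1)$ and
$$Z=\sum_{(fg)(z)=0}\nu(z)\,\{\nu(z)|(fg)'(z)|\}^{-\mu}.$$

**Lemma 3.3.** *Under A1–A2, there are a set $G\subset I$ of relative measure at least $1-\eta$ and a number $Z_0$ with $1\le Z_0\lesssim1$ such that, on $G$,*
$$Z\le Z_0,\qquad \min_l|\xi_l|\ge\rho\eta/(4k).$$

*Proof.* At a zero $z$ of $f_l$,
$$\nu(z)|(fg)'(z)|=d(z)\prod_{l'\ne l}|f_{l'}(z)|,\qquad d(z)=\nu(z)|f_l'(z)|.$$
The zero and $d(z)$ depend only on $\xi_l$. Given $\xi_l$, the remaining factors are independent, and each $f_{l'}(z)$ is $\xi_{l'}$ plus a constant. Therefore
$$E\big(|f_{l'}(z)|^{-\mu}\mid\xi_l\big)\le1+\rho^{-1}\int_{-1}^1|y|^{-\mu}dy=1+2\Lambda/\rho .$$

The product of the moduli of the zeros of $f_l$ is $|\xi_l|$. So $\sum\nu(z)\le2\log(1/|\xi_l|)$, which has mean at most $4/\rho$. Since $d^{-\mu}\le1+\int_0^1x^{-\mu-1}1\{d\le x\}\,dx$, Lemma 3.2 gives
$$E\sum_{f_l(z)=0}\nu(z)d(z)^{-\mu}\le\frac4\rho+\frac{C\Lambda}\rho\int_0^1x^{-\mu}\log^2\frac{eK}x\,dx\le\frac{C\Lambda^4}\rho .$$
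Thus $EZ\lesssim1$. By Markov's inequality, the first assertion holds with $Z_0=1+2EZ/\eta$ outside a proportion $\eta/2$ of $I$. The second also fails on a proportion at most $\eta/2$. □

The set $G$ does not depend on $T$ or on the innovations. By a *generic* model we mean one with $\boldsymbol\xi\in G$. Since $Z$ is finite on $G$, the zeros of $fg$ are then simple.

### 3.2 The Nash inequality

**Theorem 3.4 (Nash Inequality).** *Assume A1–A2 and $\boldsymbol\xi\in G$. For every real polynomial $u=\sum_{j=1}^pu_jz^j$ and every Laurent polynomial $v$ with no exponent above $q$,*
$$\|u\|_2^3\ \lesssim\ \|u\|_{\mathbb T}^2\,\|u\beta-v\alpha\|_2 . \tag{6}$$
*The same holds with $(\alpha,p)$ and $(\beta,q)$ interchanged.*

*Proof.* We express $\|u/\alpha\|_2^2$ as a sum of residues and remove the troublesome poles with a Blaschke product. Assume $u\ne0$, and put
$$w=u\beta-v\alpha,\quad U(z)=z^pu(1/z),\quad W(z)=z^{p+q}w(1/z),\quad F(z)=\frac{u(z)}{z\alpha(z)}.$$
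Then $F$ is analytic on the closed disc. Also $W=Ug-z^qv(1/z)f$ is a polynomial, $\|W\|_2=\|w\|_2$, and $W=Ug$ at the zeros of $f$. On the unit circle, $U/f$ is the complex conjugate of $u/\alpha$. Hence
$$\|F\|_2^2=\frac1{2\pi i}\oint\frac{UF}{f}\,dz . \tag{7}$$

Let $0<x\le1$. Call a zero $z$ of $f$ *bad* if $\nu(z)|f'(z)g(z)|<x$, and *good* otherwise. Let $\Theta$ be the Blaschke product of the bad zeros, normalized so that $\Theta(0)=\prod_{\rm bad}|z|$. Then
$$\|1-\Theta\|_2^2=2-2\Theta(0)\le2\sum_{\rm bad}\nu(z)\le2x^\mu Z_0 .$$
Insert $1=(1-\Theta)+\Theta$ in (7). Bound the first integral by the Cauchy–Schwarz inequality. Evaluate the second by residues, which occur only at good zeros. At such a zero, $|U/f'|=|W/(f'g)|\le\nu|W|/x$. We obtain
$$\|F\|_2^2\le K\|u\|_{\mathbb T}(2x^\mu Z_0)^{1/2}\|F\|_2+\frac1x\sum_{\rm good}\nu(z)|W(z)F(z)| . \tag{8}$$

At a good zero $z$, differentiating the Blaschke product $f/\alpha$ gives
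$$\prod_{z'\ne z}\Big|\frac{z-z'}{1-\overline{z}z'}\Big|=\frac{\nu(z)|f'(z)|}{|\alpha(z)|}\ge\frac{x}{|\alpha(z)g(z)|}\ge\frac xK,$$
where $z'$ runs over the other zeros of $f$. By (5), a disc $D_j$ containing a good zero contains at most $1+3\log(K/x)$ zeros. So (4) implies
$$\sum_{\rm good}\nu(z)|h(z)|^2\le C\Lambda\log(eK/x)\|h\|_2^2$$
for $h=W$ and for $h=F$. Apply the Cauchy–Schwarz inequality to the sum in (8), and divide by $\|F\|_2$. This yields
$$\frac{\|u\|_2}K\le\|F\|_2\le K\|u\|_{\mathbb T}(2x^\mu Z_0)^{1/2}+\frac{C\Lambda\log(eK/x)}x\|w\|_2 . \tag{9}$$

Put $R=\|u\|_{\mathbb T}^2/\|u\|_2^2\in[1,P]$ and choose $x=(8K^4Z_0R)^{-1/\mu}$. The first term on the right of (9) becomes $\|u\|_2/(2K)$. We have $1/\mu\le2$ and $R^{1/\mu}\le RP^{1/(\Lambda-1)}\le eR$. Therefore $1/x\lesssim R$ and $\log(eK/x)\lesssim1$. Now (9) gives $\|u\|_2\lesssim R\|w\|_2$, which is (6).

The set $G$ was defined symmetrically in $f$ and $g$, so the interchanged statement also holds. □

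**Corollary 3.5.** *Under A1–A3, for $\boldsymbol\xi\in G$ and every $\mathbf x\ne\mathbf 0$,*
$$\mathbf x^\top\mathbf C\mathbf x\gtrsim\|\mathbf x\|_2^6/\|\mathbf x\|_1^4.$$
*In particular, every principal submatrix of $\mathbf C$ of size $m$ has smallest eigenvalue $\gtrsim m^{-2}$.*

*Proof.* Apply (6) to $u$ and its interchanged version to $v$, and use (2). A vector with $m$ nonzero entries satisfies $\|\mathbf x\|_1^2\le m\|\mathbf x\|_2^2$. □

### 3.3 Order identification and estimation

We use the standard bound on Lebesgue constants: for a power series $x$ and $m\le P$,
$$\|[x]_{\le m}\|_{\mathbb T}\le C\Lambda\|x\|_{\mathbb T}. \tag{10}$$
The next lemma shows that $d$ AR lags cannot be traded for $d$ MA lags, uniformly in $d$.

**Lemma 3.6.** *Assume A1–A2 and $\boldsymbol\xi\in G$. Let $1\le d\le p$, and let $a,b$ be real polynomials with*
$$a(0)=1,\quad\|a\|_{\mathbb T}\lesssim1,\quad\deg a\le p-d,\quad\deg b\le q+d.$$
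*Then $\|a\beta-b\alpha\|_2\gtrsim1$. The same holds with $(a,\alpha,p)$ and $(b,\beta,q)$ interchanged.*

*Proof.* Put
$$c=[a/\alpha]_{\le d},\qquad u=z^{-d}(a-\alpha c),\qquad v=z^{-d}(b-\beta c).$$
The exponents of $u$ lie in $[1,p]$, those of $v$ are at most $q$, and $u\beta-v\alpha=z^{-d}(a\beta-b\alpha)$. By (10), $\|u\|_{\mathbb T}\lesssim1$. In view of (6), it suffices to prove $\|u\|_2\gtrsim1$.

Reversing $u$ gives
$$U(z)=z^pu(1/z)=z^{2d}A(z)-f(z)\tilde c(z).$$
Here $A(z)=z^{p-d}a(1/z)$ is a polynomial bounded in the disc by $L=\|a\|_{\mathbb T}\ge1$, and $\tilde c(z)=z^dc(1/z)$ is monic of degree $d$. By Jensen's formula, the geometric mean of $|f\tilde c|$ on the circle $|z|=r<1$ is at least $|f(0)|r^d=|\alpha_p|r^d$. Taking root mean squares on that circle, we get
$$\|u\|_2\ge|\alpha_p|r^d-Lr^{2d}.$$
The choice $r^d=|\alpha_p|/(2L)$ gives $\|u\|_2\ge\alpha_p^2/(4L)$. Finally, $|\alpha_p|=\prod_{l\le k_1}|\xi_l|\gtrsim1$ on $G$. □

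**Lemma 3.7.** *Assume A1–A3 and $\delta\le1$, and put $\Delta=\hat\gamma-[\gamma]_{[-2P,2P]}$. With probability at least $1-C/T$,*
$$\|\Delta\|_\circ\le K^5\delta . \tag{11}$$
*On this event $\alpha\in\mathcal F(p,q)$, and for all $p',q'\le P$ every $a\in\mathcal F(p',q')$ satisfies*
$$\big\|[a\psi]_{>q'}\big\|_\circ\lesssim\delta . \tag{12}$$

*Proof.* Under A3, the Hanson–Wright inequality [14] states that a quadratic form in the innovations with matrix $\mathbf A$ deviates from its mean by more than $x$ with probability at most
$$2\exp\Big\{-\frac1C\min\Big(\frac{x^2}{K^2\|\mathbf A\|_F^2},\frac{x}{K\|\mathbf A\|_{\rm op}}\Big)\Big\}.$$
It extends to infinitely many innovations by truncation. Since $\|\psi\|_{\mathbb T}\le K^2$, the matrix representing $\hat\gamma_h$ satisfies $\|\mathbf A\|_{\rm op}\le K^4/(T-h)$ and $\|\mathbf A\|_F\le K^4/\sqrt{T-h}$. With $x=K^5\delta_0$, the probability above is at most $2\exp(-\log^2T/C)$. A union bound over $h$ proves (11).

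For $\deg a\le P$, the series $a\hat\gamma-a\gamma$ and $a\Delta$ have the same coefficients at exponents in $(0,2P]$. Since $\alpha\gamma=\sigma^2\beta\bar\psi$ has no exponent above $q$, it follows that $\alpha\in\mathcal F(p,q)$.

Now let $a\in\mathcal F(p',q')$ and $r=a\gamma$. Then $\|[r]_{(q',2P]}\|_\circ\le2K^6\delta$. The series $\alpha r$ has no exponent above $p'+q\le2P$, so
$$\alpha\,[r]_{>P}=\big[\alpha\,[r]_{(P,2P]}\big]_{\le2P}.$$
Multiplying by $1/\alpha$, we conclude that $\|[r]_{>q'}\|_\circ\lesssim\delta$. Finally, $1/\bar\psi$ has no positive exponent, and hence
$$[a\psi]_{>q'}=\sigma^{-2}\big[[r]_{>q'}/\bar\psi\big]_{>q'}.$$
This gives (12). □

Let $\boldsymbol\theta=(\alpha_1,\ldots,\alpha_p,\beta_1,\ldots,\beta_q,\sigma^2)^\top$, and let $\hat{\boldsymbol\theta}$ be its estimate from Steps I–III. Let $\mathcal A$ index the nonzero ARMA coefficients, let $s=|\mathcal A|$, and let $\hat{\mathcal A}$ be the set retained in Step IV.

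**Theorem 3.8 (Identification).** *There is a constant $C_1$, depending only on $k$, with the following property. Assume A1–A3, $\boldsymbol\xi\in G$ and $\delta\le M^{-C_1}$. Then, with probability at least $1-C_1/T$:*

(i) $(\hat p,\hat q)=(p,q)$.

(ii) *The estimation error satisfies*
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2\le\begin{cases}M^{C_1}\delta^{1/3}&\text{in the bounded case,}\\ M^{C_1}\min(\delta^{1/6},\,s^{5/2}\delta)&\text{in the summable case.}\end{cases}$$

(iii) *If the bound in* (ii) *is less than $\lambda$ and every nonzero ARMA coefficient has modulus at least $2\lambda$, then $\hat{\mathcal A}=\mathcal A$.*

*Proof.* We work on the event (11). For $a\in\mathcal F(p',q')$, put $b=[a\psi]_{\le q'}$ and $e=[a\psi]_{>q'}$, so that
$$a\beta-b\alpha=\alpha e. \tag{13}$$
Here $b(0)=1$, and $\|b\|_{\mathbb T}\lesssim1$ by (10). In the bounded case, (12) gives $\|e\|_2\lesssim\delta$. In the summable case, $\|e\|_1\le K^3$, so $\|e\|_2^2\le\|e\|_\infty\|e\|_1\lesssim\delta$. Thus in both cases $\|a\beta-b\alpha\|_2\lesssim\delta^{1/2}$.

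Suppose that $p'+q'\le p+q$ and $(p',q')\ne(p,q)$. Then either $p'=p-d$ and $q'\le q+d$, or $q'=q-d$ and $p'\le p+d$, for some $d\ge1$. Lemma 3.6 gives $\delta\gtrsim1$, a contradiction when $C_1$ is large. Since $\mathcal F(p,q)$ is nonempty, (i) follows.

Next take $a=\hat\alpha$ and $u=\hat\alpha-\alpha$. By (13), $u\beta-(b-\beta)\alpha=\alpha e$. In the bounded case, (6) gives $\|u\|_2\lesssim\delta^{1/3}$. In the summable case, $e=[u\psi]_{>q}$ satisfies $\|e\|_1\le K^2\|u\|_1$, so
$$\|u\|_2^3\lesssim\|u\|_1^{5/2}\delta^{1/2}.$$
As $\|u\|_1\le2K$, we have $\|u\|_2\lesssim\delta^{1/6}$. Moreover $\|\hat\alpha\|_1\le\|\alpha\|_1$, so at least half of $\|u\|_1$ is carried by the nonzero lags of $\alpha$. Hence $\|u\|_1\le2\sqrt s\|u\|_2$, which gives $\|u\|_2\lesssim s^{5/2}\delta$.

For the MA part, let $\chi=\alpha\bar\alpha\gamma=\sigma^2\beta\bar\beta$. Since $p+q\le2P$, we can write $\hat\chi=\chi+e_1+e_2$ with
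$$e_1=[\hat\alpha\bar{\hat\alpha}\Delta]_{[-q,q]},\qquad e_2=[(\hat\alpha\bar{\hat\alpha}-\alpha\bar\alpha)\gamma]_{[-q,q]}.$$
We have $\|e_1\|_\circ\le K^7\delta$ and $\|e_2\|_2\lesssim\|u\|_2$. In the bounded case this gives $\|\hat\chi-\chi\|_2\lesssim\delta^{1/3}$.

In the summable case, soft-thresholding is a contraction, and it maps the $h$th coefficient of $\chi+e_1$ to within $\min(|\chi_h|,2K^7\delta)$ of $\chi_h$. Also $\|\chi\|_1\le K^3$, and $\chi$ has at most $(s+1)^2$ nonzero coefficients. The $\ell_2$ error after thresholding is therefore $\lesssim\|u\|_2+\min(\delta^{1/2},s\delta)$.

On the circle, $\chi$ takes values in $[K^{-3},K^3]$. So clipping does not increase the error, and taking logarithms multiplies it by at most $K^3$. Now $\log\chi=\log\sigma^2+\log\beta+\log\bar\beta$. Consequently $|\kappa_0-\log\sigma^2|$ and $\|\sum_{h\ge1}\kappa_hz^h-\log\beta\|_2$ obey the same bound. Both $\beta$ and $\exp\sum_{h\ge1}\kappa_hz^h$ have modulus at most $K^3$, as do $\sigma^2$ and $\hat\sigma^2$. The inequality $|e^x-e^y|\le\max(|e^x|,|e^y|)|x-y|$ now proves (ii). Part (iii) follows from (ii). □

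Fix $k$, $K$, $\rho$ and $\eta$, so that $M=O(\log T)$. Theorem 3.8 then gives the three sample size bounds in the Introduction, the last with $\lambda=\tau/2$.

### 3.4 Oracle properties

Let $\boldsymbol\vartheta=(\boldsymbol\theta_{\mathcal A}^\top,\sigma^2)^\top$, and let $\check{\boldsymbol\vartheta}$ be the estimate after the Newton step. Let $\mathbf J$ be the exact Gaussian Fisher information for $\boldsymbol\vartheta$ in $y_1,\ldots,y_T$, when $\mathcal A$ is known and the coefficients in $\mathcal A$ are free parameters.

**Theorem 3.9 (Oracle Properties).** *There is $c_0>0$, depending only on $k$, such that the following holds. Consider a sequence of models indexed by $T$, with $k$ fixed, satisfying A1–A3 in the summable case with $\boldsymbol\xi\in G$. Suppose that $\limsup P/T<1/2$, that $sM\le T^{c_0}$, and that the nonzero ARMA coefficients have modulus at least $2T^{-1/4}$. Take $\lambda=T^{-1/4}$. Then:*

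(i) *Selection consistency:* $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.

(ii) *Efficiency: if the innovations are Gaussian, then for any nonrandom unit vectors $\mathbf x_T\in\mathbb R^{s+1}$,*
$$\mathbf x_T^\top\mathbf J^{1/2}(\check{\boldsymbol\vartheta}-\boldsymbol\vartheta)\to_dN(0,1).$$

*Proof.* Put $H=sM\log T$. For $c_0$ small, Theorem 3.8 gives (i). It also shows that the starting value $\tilde{\boldsymbol\vartheta}$ of the Newton step has error $O_p(H^CT^{-1/2})$.

We first bound $\mathbf J$ from below. Let a dot denote differentiation in a direction $\mathbf x\in\mathbb R^{s+1}$, with $\dot\alpha=u$, $\dot\beta=v$ and variance component $\varsigma$. Then
$$\dot\gamma=\gamma\,(\varsigma/\sigma^2+h+\bar h),\qquad h=(v\alpha-u\beta)/(\alpha\beta).$$
The three terms in parentheses are orthogonal on the circle. Both $u$ and $v$ have at most $s$ nonzero coefficients, so Theorem 3.4 gives $\|\dot\gamma\|_2\gtrsim\|\mathbf x\|_2/s$.

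The series $\alpha^2\dot\gamma$ has no exponent above $p+q\le2P$. Hence
$$\alpha^2[\dot\gamma]_{>0}=\big[\alpha^2[\dot\gamma]_{(0,2P]}\big]_{\le2P},$$
and by symmetry of $\dot\gamma$ we get $\|\dot\gamma\|_2^2\lesssim\sum_{|j|\le2P}\dot\gamma_j^2$. The covariance matrix $\boldsymbol\Sigma$ of the sample has operator norm at most $K^5$. Therefore
$$\mathbf x^\top\mathbf J\mathbf x=\tfrac12\operatorname{tr}\{(\boldsymbol\Sigma^{-1}\dot{\boldsymbol\Sigma})^2\}\gtrsim(T-2P)\sum_{|j|\le2P}\dot\gamma_j^2\gtrsim\frac{T-2P}{s^2}\|\mathbf x\|_2^2. \tag{14}$$

Consider the ball of radius $1/(4K\sqrt{s+1})$ about $\boldsymbol\vartheta$. There the spectral density, its reciprocal and its first three derivatives in unit directions are bounded by $H^C$. So are the operator norms of $\boldsymbol\Sigma^{\pm1}$ and of the corresponding derivatives of $\boldsymbol\Sigma$. The third derivatives of the log-likelihood $\ell$ on this ball are thus at most $H^C(T+\sum y_t^2)=O_p(H^CT)$, and $\|\mathbf J\|_{\rm op}\le H^CT$.

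The entries of $\nabla\ell(\boldsymbol\vartheta)$ and $\nabla^2\ell(\boldsymbol\vartheta)+\mathbf J$ are centered Gaussian quadratic forms with variances at most $H^CT$. Taylor expansion now gives
$$-\nabla^2\ell(\tilde{\boldsymbol\vartheta})=\mathbf J+O_p(H^CT^{1/2}),\qquad -\nabla^2\ell(\tilde{\boldsymbol\vartheta})(\check{\boldsymbol\vartheta}-\boldsymbol\vartheta)=\nabla\ell(\boldsymbol\vartheta)+O_p(H^C).$$
With (14), for $c_0$ small, these imply
$$\mathbf J^{1/2}(\check{\boldsymbol\vartheta}-\boldsymbol\vartheta)=\mathbf J^{-1/2}\nabla\ell(\boldsymbol\vartheta)+O_p(H^CT^{-1/2}),$$
and the remainder tends to zero.

Finally, $\mathbf x_T^\top\mathbf J^{-1/2}\nabla\ell(\boldsymbol\vartheta)$ is a weighted sum of independent centered $\chi_1^2$ variables. It has variance one and, by (14), weights of size $O(H^CT^{-1/2})$. Lyapunov's theorem proves (ii). □

## 4. SHARPNESS OF THE RESULTS

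Some exceptional set is unavoidable, since A1–A2 allow $\alpha=\beta$. The following models show that the exponent in (6) and the threshold $2P$ cannot be improved.

Model I: $(1+\xi_1B^p)y_t=\{1+\tfrac14(B^{p-1}+B^{p+1})+\xi_2B^{2p}\}\epsilon_t$;

Model II: $y_t=(1+bB^P)\epsilon_t$;

Model III: $(1-aB^P)y_t=\epsilon_t$.

In Model I, take $p\ge4$, $P=2p$, $\xi_1\in[0.3,0.4]$ and $\xi_2\in[-0.15,-0.05]$. Then A1–A2 hold in the summable case with $K=5$ and $\rho=0.1$.

**Proposition 4.1.** *In Model I, for every such $\boldsymbol\xi$ and every integer $2\le m\le p/2$, there are polynomials $u,v$ as in (2), with $O(m)$ nonzero coefficients, such that*
$$\|u\beta-v\alpha\|_2\le\frac Cm\|u\|_2,\qquad \|u\|_{\mathbb T}^2\le\|u\|_1^2\le Cm\|u\|_2^2,\qquad u\neq0 .$$

*Proof.* Define $\omega$ by $\cos\omega=2(\xi_1^2+\xi_2)/\xi_1$, a number of modulus at most $0.55$. Direct multiplication shows that
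$$\beta=\alpha Q+\frac{2\cos\omega-z-z^{-1}}{4\xi_1},\qquad Q=\frac{z+z^{-1}}{4\xi_1}+\frac{\xi_2(\xi_1z^p-1)}{\xi_1^2}.$$
Take $u_j=(m-|j-m-1|)_+\cos j\omega$ and $v=uQ$. Their exponents lie in $[2,p]$ and $[1,2p]$ respectively, and $\|u\|_1\le m^2$. Since $\cos^2j\omega+\cos^2(j+1)\omega\ge1-|\cos\omega|$, we have $\|u\|_2^2\ge m^3/C$.

The filter $2\cos\omega-z-z^{-1}$ annihilates the sequence $\cos j\omega$, and the envelope of $u$ has increments of modulus at most 1. Hence $u\beta-v\alpha$ has $O(m)$ nonzero coefficients, each of modulus at most 2. Both inequalities follow. □

Taking $m$ of order $p$ shows that, in the form
$$\|u\beta-v\alpha\|_2\gtrsim\|u\|_2\,(\|u\|_2/\|u\|_{\mathbb T})^2$$
of (6), the exponent 2 cannot be lowered. The bound $m^{-2}$ in Corollary 3.5 is likewise sharp up to logarithmic factors. Moreover, the smallest eigenvalue of $\mathbf C$ is $O(p^{-2})$ throughout the parameter rectangle. An assumption that it stays bounded away from zero would exclude this whole family.

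**Proposition 4.2.** *Consider Gaussian Models II and III, scaled so that $\gamma_0=1$. Let $b$ range over $[0.1,0.3]$, and let $a$ range over the image of this interval under $b\mapsto b/(1+b^2)$. If $T\le2P$, then any procedure finds the correct orders with probability at most $1/2$ on at least one third of one of the two intervals.*

*Proof.* When $a=b/(1+b^2)$, both models have $\gamma_P=a$ and no other nonzero autocovariance at lags $1,\ldots,2P-1$. The samples therefore have the same law, while the orders are $(0,P)$ and $(P,0)$. The success probability cannot exceed $1/2$ for both.

The derivative of $b/(1+b^2)$ lies in $[0.76,0.98]$. So a set containing more than two thirds of the $b$ interval is mapped onto more than one third of the $a$ interval. □

## 5. AN APPLICATION TO SEASONAL MODELS

The mixed seasonal model simulated in [7] belongs to the family
$$(1+\xi_1B)(1+\xi_2B^m)y_t=(1+\xi_3B)(1+\xi_4B^{m'})\epsilon_t .$$
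Let the periods $2\le m,m'<P$ be unknown, and let $\boldsymbol\xi$ range over $[-0.9,0.9]^4$. Then A1–A2 hold in the summable case with $k=4$, $\rho=1$ and $K=10^4$, whatever the periods. On $G$ there are six nonzero coefficients, each of modulus at least $(\eta/16)^2$.

Assume A3 and take $\lambda=(\eta/16)^2/2$. By Theorem 3.8, for each pair of periods and all but a proportion $\eta$ of the coefficient vectors, the procedure finds all six lags with probability at least $1-C/T$ as soon as
$$T\ge2P+(\eta^{-1}\log T)^C.$$
In particular it recovers both periods. When they are close to $P$, the record need contain only slightly more than two cycles.

## 6. CONCLUSION

Under norm bounds on the ARMA polynomials and their reciprocals, excluding a small proportion of the leading coefficients controls near cancellation for every given pattern of lags. Orders can then be identified in polynomial time from a sample of nearly minimal length. Under summability, sparsity and minimum-signal conditions, so can the subset model.

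Only the exponent in the Nash inequality and the threshold $2P$ have been shown to be sharp. We do not claim that the estimation rates, the factor $s^5$ or the powers of $M$ are optimal. The tuning constants were chosen for the proofs, and their finite-sample performance has not been studied. The exceptional set depends on the lags and on the remaining coefficients.

The proof of Theorem 3.4 relies on scalar Blaschke products and on a lower bound for the polynomials on the unit circle. Whether a similar inequality holds for vector ARMA models, or in the presence of unit roots, is left open.
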